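\documentclass{amsproc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Crd}{\mathrm{C}^1_{\mathrm{rd}}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Isoperimetric Problems under Pathwise Integrability]
{The Multiplier Rule for Isoperimetric Problems\\
on Time Scales under Pathwise Integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We prove a multiplier rule for isoperimetric problems on compact time
scales without assuming a majorant for the derivatives of the
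integrands. The integrands and their state derivatives are
Carath\'eodory functions, and the velocity derivatives need only exist
along the minimizer. Suppose that, along each nearby curve separately,
the integrands are integrable and their state derivatives lie in a fixed
superlinear Orlicz class. Then the Euler--Lagrange equation holds up to
finitely many jumps of the momentum. Jumps can occur, and superlinearity
is needed. For integrands that are also equicontinuous in the state, we
characterize the time scales on which the jumps can always be removed.
\end{abstract}

\maketitle


\section{Introduction}

The calculus on time scales treats derivatives and differences in one
framework \cite{BP1,BP2}. Variational problems in this setting go back
to Bohner \cite{Bohner}. Ferreira and Torres \cite[Theorem~3.4]{FT}
considered the minimization of $\int_a^bL(t,y^\sigma,y^\Delta)\Delta t$
with fixed end values and a constraint
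$\int_a^bg(t,y^\sigma,y^\Delta)\Delta t=l$. Their theorem states that a
local minimizer in $\Crd$ which is not an extremal of the constraint
solves the Euler--Lagrange equation of $L-\lambda g$ for some constant
$\lambda$. Its hypotheses are \emph{pathwise}:
\begin{itemize}
\item[(FT)] for each fixed $t$, the functions $L(t,x,v)$ and $g(t,x,v)$
are continuously differentiable in $(x,v)$, and they and their first
derivatives in $(x,v)$ are rd-continuous along every $y\in\Crd$.
\end{itemize}
No bound that is uniform over a family of curves appears in (FT).

The rule has been extended to several constraints \cite{MT} and to nabla
derivatives \cite{AT}, and there are maximum principles for control
problems on time scales \cite{HZ,BT,BB}. In these works the
differentiability of the functionals is either taken as given or secured
by local bounds that are uniform in $t$. On a real interval, the general
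theorems on the Euler--Lagrange equation that we know use an integrable
majorant, or a growth condition of Tonelli--Morrey type, for the
derivative or the difference quotients in $x$; see \cite{FM,Clarke}.

We show that pathwise hypotheses much weaker than (FT) already give a
multiplier rule (Theorem~\ref{main}). Let the integrands and their
$x$-derivatives be measurable in $t$ and continuous in $(x,v)$. The
$v$-derivatives need only exist along the minimizer, and no integrability
is asked of them. Suppose that the functionals are defined near the
minimizer and that, along each nearby curve, the $x$-derivatives lie in a
fixed superlinear Orlicz class, such as $L\log L$. Then the
Euler--Lagrange equation holds, with multipliers not all zero, up to
finitely many jumps of the momentum. If the integrands are also
equicontinuous in $x$, the jumps disappear on every time scale that has
\emph{common scales} (Definition~\ref{def:cs}), for instance on a finite
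union of intervals and points. To our knowledge this is new even for
unconstrained problems on a real interval. It applies to integrands whose
difference quotients have no integrable majorant on any subinterval
(Example~\ref{ex}). We do not treat the general dynamics or the maximum
conditions of \cite{BT,BB,Clarke}.

These statements are sharp. Every step function with jumps at
non-isolated interior points occurs as the defect in the equation.
Without superlinearity the defect has locally bounded variation off a
finite set, but need not be a step function (Theorem~\ref{thm:defect}).
For equicontinuous integrands and an arbitrary number of constraints,
common scales are necessary as well as sufficient
(Theorem~\ref{thm:cs}). We also find that (FT) implies the conclusion of
\cite[Theorem~3.4]{FT} precisely on the time scales having no interior
point that is dense on one side only (Corollary~\ref{cor:FT}). On the
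other time scales that theorem needs a further assumption, such as joint
continuity of the derivatives in $(t,x,v)$.

Several of the tools are classical. Gluing small perturbations to obtain
bounds is the gliding hump method. It underlies Krasnosel'skii's theorem
on superposition operators \cite{Kras} and the locally finite exceptional
set in Peetre's theorem on local operators \cite{Peetre}. Variations
whose derivative is supported where the data are bounded are used in
\cite{BM,FM}. The use of Brouwer's theorem in place of the implicit
function theorem follows Halkin \cite{Halkin}.

Section~\ref{sec:prel} fixes the notation and contains two elementary
lemmas. Section~\ref{sec:main} gives the multiplier rule, the
counterexamples, and an application to nonlinear Sturm--Liouville
problems.


\section{Time scales and preliminaries}
\label{sec:prel}

Throughout, $\T$ is a compact time scale with $a=\min\T<b=\max\T$. The
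jump operators $\sigma,\rho$, the graininess $\mu(t)=\sigma(t)-t$, the
sets $\T^\kappa,\T^{\kappa^2}$ and the space $\Crd$ have their usual
meaning \cite{BP1,FT}, with $\sigma(b)=b$. Intervals are intervals of
$\T$ unless they are called real. A point of $(a,b)$ is
\emph{one-sided} if it is left-dense or right-dense, but not both.

Measurability, integrals and ``a.e.'' refer to the Lebesgue
$\Delta$-measure on $[a,b)$; see \cite[Chapter~5]{BP2} and
\cite[Section~2.1]{BT}. The measure $|Z|_\Delta$ of a set $Z$ is its
Lebesgue measure plus $\sum_{t\in Z}\mu(t)$, so that
$|[c,d)|_\Delta=d-c$ for $c\le d$ in $\T$. We write $\int_c^d$ for the
integral over $[c,d)$. For $s\in\T$ put
$$U(s,\varepsilon)=\{t\in[a,b):0<|t-s|<\varepsilon\}.$$
As $\varepsilon\to0$, both $|U(s,\varepsilon)|_\Delta$ and the values of
$|\sigma(t)-s|$ on $U(s,\varepsilon)$ tend to zero, the latter uniformly.

A function $y:\T\to\R^n$ is \emph{absolutely continuous} if
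$y(t)=y(a)+\int_a^ty^\Delta\Delta\tau$ with $y^\Delta$ integrable. Those
with $y^\Delta$ essentially bounded form the space $\Lip$, with norm
$$\|y\|=\max\{|y(a)|,\esssup|y^\Delta|\}.$$
On the closed subspace $\Crd$ this norm is equivalent to the usual one.
The restriction to $\T$ of a function $\chi\in C^1(\R)$ lies in $\Crd$,
with $|\chi^\Delta|\le\sup|\chi'|$, and multiplication by $\chi$ is
bounded on $\Crd$. If $w$ is integrable and $\eta\in\Lip$ vanishes at $a$
and $b$, Fubini's theorem gives
\begin{equation}\label{parts}
\int_a^bw\,\eta^\sigma\Delta t
=-\int_a^b\Big(\int_a^tw\,\Delta\tau\Big)\eta^\Delta(t)\Delta t.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $c<d$ belong to $\T$, and let $\zeta:[c,d)\to\R^n$ be bounded and
measurable. There are rd-continuous functions $\zeta_j$ on $\T$,
vanishing outside $[c,d)$ and having the same integral as $\zeta$, such
that $\zeta_j\to\zeta$ a.e.\ on $[c,d)$ and
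$\limsup_j\sup|\zeta_j|\le\esssup|\zeta|$.
\end{lemma}

\begin{proof}
Continuous functions with compact support in $(c,d)$ are dense in $L^1$
of $(c,d)$. Take a sequence of them converging to $\zeta$ a.e.\ there,
and compose it with the radial retraction onto the ball of radius
$\esssup|\zeta|$. If $c$ is right-dense, then $\{c\}$ is null. Otherwise
assign the value $\zeta(c)$ at $c$, which preserves rd-continuity. The
same construction for the constant $1$ yields a scalar rd-continuous
$\psi$, vanishing outside $[c,d)$, with positive integral. Adding
$\psi\int(\zeta-\zeta_j)/\int\psi$, which tends to zero uniformly,
corrects the integrals.
\end{proof}

We need the DuBois-Reymond lemma in the following form.

\begin{lemma}\label{lem:DR}
Let $Z_1\subset Z_2\subset\cdots$ be measurable sets, and let $E$ be a
measurable $\R^n$-valued function, bounded on each $Z_j$. Suppose that
$\int E\cdot\zeta\,\Delta t=0$ for every bounded measurable $\zeta$ that
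has integral zero and vanishes outside some $Z_j$. Then $E$ is a.e.\
constant on $\bigcup_jZ_j$.
\end{lemma}

\begin{proof}
If $|Z_j|_\Delta>0$, let $c_j$ be the mean of $E$ on $Z_j$. The choice
$\zeta=(E-c_j)1_{Z_j}$ gives $\int_{Z_j}|E-c_j|^2\Delta t=0$. The $c_j$
coincide because the sets increase.
\end{proof}

\begin{definition}\label{def:cs}
A \emph{side} of $\T$ is a pair $(s,\iota)$ with $s\in(a,b)$, where
either $\iota=1$ and $s$ is right-dense, or $\iota=-1$ and $s$ is
left-dense. We say that $\T$ has \emph{common scales} if every finite
family of sides admits a constant $C>1$ with the following property:
there are arbitrarily small $\varepsilon>0$ such that $\T$ meets the real
interval $s+\iota[\varepsilon,C\varepsilon]$ for all $(s,\iota)$ in the
family.
\end{definition}

\begin{example}
Finite unions of real intervals and points have common scales, and so
does $\{0\}\cup\{\pm q^{-k}:k\ge0\}$ for $q>1$. The ternary Cantor set
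does not. Indeed, consider the point whose digits are $0$ at the places
$4^j$, $j\ge1$, and $2$ elsewhere. Each point of the set to its right
lies at a distance between $3^{-p}$ and $3^{1-p}$, with $p$ of the form
$4^j$. The right side of this point has no common scales with that of
the point defined by the places $2\cdot4^j$.
\end{example}


\section{Main results}
\label{sec:main}

The multiplier rule is proved in \S\ref{sub:ip}, and its sharpness in
\S\ref{sub:sharp}. Eigenvalue problems are considered in \S\ref{sub:SL}.

\subsection{Isoperimetric problems}
\label{sub:ip}

Let $n\ge1$ and $m\ge0$. We collect the integrands in one map
$$f=(L,g_1,\dots,g_m):\T^\kappa\times\R^n\times\R^n\to\R^{m+1}$$
and write $f[y](t)=f(t,y^\sigma(t),y^\Delta(t))$, with the same notation
for other functions of $(t,x,v)$. The problem is to minimize
$J(y)=\int_a^bL[y]\Delta t$ subject to
\begin{equation}\label{cons}
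y(a)=y_a,\qquad y(b)=y_b,\qquad
\int_a^bg_j[y]\Delta t=l_j\quad(1\le j\le m).
\end{equation}

\begin{definition}
A \emph{variation} is a function $\eta\in\Crd$ with
$\eta(a)=\eta(b)=0$. An absolutely continuous $y_*$ satisfying
\eqref{cons} is a \emph{local minimizer} if there is $\delta>0$ such that
$J(y_*)\le J(y_*+\eta)$ for every variation $\eta$ with $\|\eta\|<\delta$
for which $y_*+\eta$ satisfies \eqref{cons}.
\end{definition}

For $y_*\in\Crd$ this is the notion used in \cite{FT}. Our standing
hypotheses are the following.
\begin{itemize}
\item[(H1)] $f$ and $f_x$ are measurable in $t$ and continuous in
$(x,v)$.
\item[(H2)] For a.e.\ $t$, the map $f(t,y_*^\sigma(t),\cdot)$ is
differentiable at $y_*^\Delta(t)$.
\item[(H3)] There are $\delta>0$ and a continuous
$\Phi:[0,\infty)\to[0,\infty)$ such that, with
$G=|f|+|f_x|+\Phi(|f_x|)$, the function $G[y_*+\eta]$ is integrable for
each variation $\eta$ with $\|\eta\|<\delta$.
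\end{itemize}
We take the same $\delta$ here as in the definition of a minimizer. The
integrals in (H3) are not assumed to be bounded with respect to $\eta$,
and $\Phi=0$ is allowed. Two more hypotheses are used only where stated.
\begin{itemize}
\item[(H4)] $\Phi(r)/r\to\infty$ as $r\to\infty$.
\item[(H5)] $\omega(r)\to0$ as $r\to0$, where
$$\omega(r)=\esssup_t\,\sup_{|\xi|\le r}
\big|f(t,y_*^\sigma(t)+\xi,y_*^\Delta(t))-f[y_*](t)\big|.$$
\end{itemize}
Hypothesis (H5) involves no derivative of $f$. It holds whenever $f$ is
continuous and $y_*^\Delta$ is bounded.

\begin{definition}
A point $s\in(a,b)$ is \emph{singular} if, for every $\varepsilon>0$,
$$\sup\Big\{\int_{U(s,\varepsilon)}G[y_*+\eta]\Delta t:
\eta\in\Crd,\ \|\eta\|<\varepsilon\Big\}=\infty.$$
The set of singular points is denoted by $S$.
\end{definition}

Isolated points of $\T$ are never singular. For an integrand $F$ put
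$$E_F(t)=F_v[y_*](t)-\int_a^tF_x[y_*](\tau)\Delta\tau.$$
The Euler--Lagrange equation of $F$, in integral form, says that $E_F$ is
constant.

\begin{theorem}\label{main}
Let $y_*$ be a local minimizer and assume \textup{(H1)--(H3)}. Then $S$
is finite. Write $S\cup\{a,b\}=\{s_0<s_1<\dots<s_N\}$. Each of the
following statements holds for some
$(\lambda_0,\dots,\lambda_m)\ne0$, with
$F=\lambda_0L-\sum_{j=1}^m\lambda_jg_j$.
\begin{itemize}
\item[(i)] On each interval $[c,d]\subset(a,b)\setminus S$, the function
$E_F$ agrees a.e.\ with a function of bounded variation.
\item[(ii)] If \textup{(H4)} holds, then $E_F$ is a.e.\ constant on each
interval $[s_{i-1},s_i)$.
\item[(iii)] If \textup{(H4)} and \textup{(H5)} hold and $\T$ has common
scales, then $E_F$ is a.e.\ constant on $[a,b)$.
\end{itemize}
\end{theorem}

The proof uses five lemmas, in which (H1)--(H3) are assumed.

\begin{lemma}\label{lem:finite}
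The set $S$ is finite.
\end{lemma}

\begin{proof}
Otherwise $S$ contains a strictly monotone sequence $(z_j)_{j\ge1}$.
Choose $\chi_j\in C_c^\infty(\R)$ with disjoint supports not containing
$a$ or $b$, such that $\chi_j=1$ on an open real interval $O_j\ni z_j$.
Take $\varepsilon_j$ so small that $t,\sigma(t)\in O_j$ for
$t\in U(z_j,\varepsilon_j)$, and that $\|\chi_j\eta\|<2^{-j}\delta$ for
all $\eta\in\Crd$ with $\|\eta\|<\varepsilon_j$. As $z_j$ is singular,
there is $\eta_j\in\Crd$ with $\|\eta_j\|<\varepsilon_j$ and
$\int_{U(z_j,\varepsilon_j)}G[y_*+\eta_j]\Delta t\ge1$. The sum
$\eta=\sum_j\chi_j\eta_j$ is a variation with $\|\eta\|<\delta$, and
$G[y_*+\eta]=G[y_*+\eta_j]$ on $U(z_j,\varepsilon_j)$. These sets are
disjoint, which contradicts (H3).
\end{proof}

For $1\le i\le N$ and $k\ge1$ choose $c_{ik}<d_{ik}$ in $[s_{i-1},s_i]$
as follows. If $s_{i-1}$ is right-scattered, put $c_{ik}=s_{i-1}$.
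Otherwise let $c_{ik}$ decrease strictly to $s_{i-1}$ as $k\to\infty$.
If $s_i$ is left-scattered, put $d_{ik}=s_i$. Otherwise let $d_{ik}$
increase strictly to $s_i$. The sets
$$A_k=\bigcup_{i=1}^N[c_{ik},d_{ik})$$
increase, and their union has full measure. The complement of $A_k$ in
$[a,b)$ consists of the nonempty intervals among $[s_{i-1},c_{ik})$ and
$[d_{ik},s_i)$. We call these the \emph{margins} at $s_{i-1}$ and at
$s_i$, respectively.

\begin{lemma}\label{lem:bounds}
For each $k$ there are $\delta_k,C_k>0$ such that the ball
$B_k=\{\eta\in\Lip:\|\eta\|\le\delta_k\}$ has the following properties.
\begin{itemize}
\item[(a)] $\int_{A_k}G[y_*+\eta]\Delta t\le C_k$ for all $\eta\in B_k$.
\item[(b)] For measurable $Z\subset A_k$ let
$\Gamma_k(Z)=\sup_{\eta\in B_k}\int_Z|f_x[y_*+\eta]|\Delta t\le C_k$. If
$\eta,\tilde\eta\in B_k$ and $\eta^\Delta=\tilde\eta^\Delta$ a.e.\ on
$Z$, then
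$$\int_Z\big|f[y_*+\eta]-f[y_*+\tilde\eta]\big|\Delta t
\le\Gamma_k(Z)\sup|\eta-\tilde\eta|.$$
Under \textup{(H4)}, $\Gamma_k(Z)\to0$ as $|Z|_\Delta\to0$.
\item[(c)] The functions $f[y_*+\eta]$, $\eta\in B_k$, are uniformly
integrable on $A_k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $[c_{ik},d_{ik}]\setminus\{s_{i-1},s_i\}$ is compact and
consists of nonsingular points of $(a,b)$. Hence, apart from finitely
many points, $A_k$ is covered by finitely many sets $U(s,\varepsilon)$ on
which the integral of $G[y_*+\eta]$ is bounded for small $\eta\in\Crd$.
Each remaining point $t$ contributes a bounded amount, since
$G(t,\cdot,\cdot)$ is continuous. This gives $\delta_k$ and a bound $C_k$
valid for $\eta\in\Crd$ with $\|\eta\|<2\delta_k$.
Lemma~\ref{lem:approx}, applied to $\eta^\Delta$ on $[a,b)$, and Fatou's
lemma extend the bound to $B_k$.

(b) Only the state argument changes on $Z$, so a.e.\ on $Z$
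$$\big|f[y_*+\eta]-f[y_*+\tilde\eta]\big|\le\sup|\eta-\tilde\eta|
\int_0^1\big|f_x[y_*+\gamma\eta+(1-\gamma)\tilde\eta]\big|\,d\gamma.$$
Integrate over $Z$ and use the convexity of $B_k$. The last assertion
follows from
$\Gamma_k(Z)\le M|Z|_\Delta+C_k\sup_{r\ge M}r/\Phi(r)$ for large $M$.

(c) Suppose not. In view of (a), there are $\alpha>0$, $\eta_j\in B_k$
and $Z_j\subset A_k$ with $|Z_j|_\Delta\to0$ and
$\int_{Z_j}|f[y_*+\eta_j]|\Delta t>3\alpha$. Put
$\varepsilon=\alpha/(2C_k)$. By the Arzel\`a--Ascoli theorem we may
assume that $\sup|\eta_i-\eta_j|\le\varepsilon$ for all $i,j$. Each
$f[y_*+\eta_j]$ is integrable on $A_k$. Passing to a further subsequence,
we may therefore assume that the integral of $|f[y_*+\eta_j]|$ over
$\bigcup_{i>j}Z_i$ is less than $\alpha$, and that
$2\delta_k\sum_j|Z_j|_\Delta\le\varepsilon$. The sets
$Z_j'=Z_j\setminus\bigcup_{i>j}Z_i$ are disjoint, and
$\int_{Z_j'}|f[y_*+\eta_j]|\Delta t>2\alpha$.

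Define $\eta\in B_k$ by $\eta(a)=\eta_1(a)$, $\eta^\Delta=\eta_j^\Delta$
on $Z_j'$, and $\eta^\Delta=\eta_1^\Delta$ elsewhere. Then
$\sup|\eta-\eta_1|\le\varepsilon$, so
$\sup|\eta-\eta_j|\le2\varepsilon$ for all $j$. By (b),
$$\int_{Z_j'}|f[y_*+\eta]|\Delta t>2\alpha-2\varepsilon C_k=\alpha$$
for every $j$. This contradicts (a).
\end{proof}

By (H2) and the continuity of $f_x$, the map $f(t,\cdot,\cdot)$ is
differentiable at $(y_*^\sigma(t),y_*^\Delta(t))$ for a.e.\ $t$. Let
$D_j$ be the set of those $t$ at which this holds and
$$\big|f(t,y_*^\sigma(t)+\xi,y_*^\Delta(t)+\zeta)-f[y_*](t)\big|
\le j(|\xi|+|\zeta|)\quad\text{whenever }|\xi|+|\zeta|\le1.$$
The sets $D_j$ are measurable and increasing, and their union has full
measure. Both $f_x[y_*]$ and $f_v[y_*]$ are bounded on each $D_j$.

Let $V_k$ be the space of all $\eta\in\Lip$ such that
$\eta(a)=\eta(b)=0$ and, for some $j$, $\eta^\Delta=0$ a.e.\ outside
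$A_k\cap D_j$. Let $V_k^0$ consist of the elements of $V_k$ that vanish
on $S$. Both spaces increase with $k$. For $\eta\in V_k$,
\begin{equation}\label{margin}
\eta^\sigma=\eta(s)\ \text{ and }\ \eta^\Delta=0
\quad\text{a.e.\ on a margin at }s.
\end{equation}
Using \eqref{parts}, we define a linear map with values in $\R^{m+1}$ by
$$\Lambda\eta=\int_a^b\big(f_x[y_*]\eta^\sigma+f_v[y_*]\eta^\Delta\big)
\Delta t=\int_a^bE_f\,\eta^\Delta\Delta t.$$
Given $\eta_0,\dots,\eta_m\in V_k$ and $u\in\R^{m+1}$, put
$\eta_u=\sum_iu_i\eta_i$ and $\beta=\sum_i\sup|\eta_i|$, so that
$\sup|\eta_u|\le\beta|u|$. Put also
\begin{gather*}
P(u)=\int_a^b\big(f[y_*+\eta_u]-f[y_*]\big)\Delta t,\\
R_u=f[y_*+\eta_u]-f[y_*]-f_x[y_*]\eta_u^\sigma-f_v[y_*]\eta_u^\Delta.
\end{gather*}
By Lemma~\ref{lem:bounds}(a) and \eqref{margin}, $P$ is defined near $0$
if all $\eta_i$ lie in $V_k^0$, or if (H5) holds. Let $e_0,\dots,e_m$ be
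the standard basis of $\R^{m+1}$. When $\Lambda\eta_i=e_i$ for all $i$,
we have $P(u)-u=\int_a^bR_u\Delta t$.

\begin{lemma}\label{lem:rem}
For $\eta_0,\dots,\eta_m\in V_k$,
$$\limsup_{u\to0}\frac1{|u|}\int_{A_k}|R_u|\Delta t\le2\beta C_k.$$
Under \textup{(H4)} this upper limit is zero.
\end{lemma}

\begin{proof}
Take $j$ so large that all $\eta_i^\Delta$ vanish outside $D_j$. On
$D_j$ the quotient $|R_u|/|u|$ is uniformly bounded for small $u$ and
tends to zero a.e., so its integral there tends to zero. By
Lemma~\ref{lem:bounds}(b), its integral over $A_k\setminus D_j$ is at
most $2\beta\Gamma_k(A_k\setminus D_j)$ for small $u$. This is at most
$2\beta C_k$, and under (H4) it tends to zero as $j\to\infty$.
\end{proof}

The functions $\eta_u$ need not lie in $\Crd$. The next lemma produces
competitors that do, and that satisfy the constraints exactly.

\begin{lemma}\label{lem:brouwer}
Let $y_*$ be a local minimizer and $\eta_0,\dots,\eta_m\in V_k$. Assume
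that all $\eta_i$ lie in $V_k^0$, or that \textup{(H5)} holds. Then
$\sup_{|u|\le r}|P(u)-u|>r/4$ for all sufficiently small $r>0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:approx} to $\eta_i^\Delta$ on each of the $N$
intervals forming $A_k$. We obtain variations $\eta_i^{(j)}$, with
$\|\eta_i^{(j)}\|\le\|\eta_i\|+1$, that agree with $\eta_i$ at
$s_0,\dots,s_N$. Their derivatives vanish outside $A_k$ and converge
a.e.\ to $\eta_i^\Delta$. In particular $\eta_i^{(j)}\to\eta_i$
uniformly. Define $\eta_u^{(j)}$ and $P_j$ from these variations as
above. Let $r$ be so small that $\eta_u$ and all $\eta_u^{(j)}$ have norm
less than $\min\{\delta,\delta_k\}$ for $|u|\le r$. In the case of (H5),
require also $\omega(\beta r)<\infty$.

On the margins the integrands of $P_j$ and $P$ coincide. They are zero
there, or bounded by $\omega(\beta r)$, so their integrals over the
margins are continuous in $u$. On $A_k$ we use
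Lemma~\ref{lem:bounds}(c) and Vitali's convergence theorem. It follows
that $P$ and $P_j$ are continuous on the ball $|u|\le r$, and that
$P_j(u^{(j)})\to P(u)$ whenever $u^{(j)}\to u$ in this ball. Hence
$P_j\to P$ uniformly on it.

Suppose that $|P(u)-u|\le r/4$ on the ball. Then $|P_j(u)-u|\le r/2$ on
it for some $j$, and $u\mapsto u-P_j(u)-\frac r2e_0$ maps the ball
continuously into itself. Brouwer's theorem gives $u$ with
$P_j(u)=-\frac r2e_0$. Thus $y_*+\eta_u^{(j)}$ satisfies \eqref{cons} and
has cost $J(y_*)-r/2$, contrary to minimality.
\end{proof}

The last lemma controls $f_x$ near a singular point, inside a narrow cone
around the graph of $y_*$. Let $H(s;r_1,r_2)$ be the set of $t\in[a,b)$
such that $r_1\le|z-s|\le r_2$ for all real $z$ with
$t\le z\le\sigma(t)$.

\begin{lemma}\label{lem:cone}
For $s\in(a,b)$ and $\alpha>0$ there are $M,\ell>0$ such that
$$\int_{H(s;M|\xi|,\ell)}
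\big|f_x(t,y_*^\sigma(t)+\xi,y_*^\Delta(t))\big|\Delta t\le\alpha
\quad\text{for all }\xi\in\R^n\setminus\{0\}.$$
\end{lemma}

\begin{proof}
Suppose not. Put $M_j=2^{j+2}/\delta$ and take $\ell_1>0$ with
$2\ell_1<\min\{s-a,b-s\}$. Given $\ell_j$, choose $\xi_j\ne0$ violating
the inequality for $(M_j,\ell_j)$, and put $r_j=M_j|\xi_j|$ and
$\ell_{j+1}=r_j/4$. The set $H_j=H(s;r_j,\ell_j)$ has positive measure,
so $r_j<\ell_j$.

Choose $\chi_j\in C^\infty(\R)$ equal to $1$ on the real interval
$[r_j,\ell_j]$, supported in the real interval $(r_j/2,2\ell_j)$, and
with $|\chi_j'|\le3/r_j$. The supports are disjoint, and
$\sum_j\sup|\xi_j\chi_j'|\le\sum_j3/M_j<\delta$. Therefore
$\eta(z)=\sum_j\xi_j\chi_j(|z-s|)$ is of class $C^1$ on $\R$ and
restricts to a variation with $\|\eta\|<\delta$. On $H_j$ we have
$\eta^\sigma=\xi_j$ and $\eta^\Delta=0$. So the integral of
$|f_x[y_*+\eta]|$ exceeds $\alpha$ on each of the disjoint sets $H_j$,
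which contradicts (H3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The set $S$ is finite by Lemma~\ref{lem:finite}.

(i) Fix $k$ and consider the symmetric convex set
$\{\Lambda\eta:\eta\in V_k^0,\ \sup|\eta|\le1\}$. If it were all of
$\R^{m+1}$, we could choose $\eta_i\in V_k^0$ with $\Lambda\eta_i=e_i$
and $2\beta C_k<1/4$. Since $R_u=0$ on the margins,
Lemma~\ref{lem:rem} would then contradict Lemma~\ref{lem:brouwer}. So
the set lies in a half-space, and by symmetry some nonzero linear form is
bounded on it. The forms bounded on it make up a nonzero subspace that
decreases with $k$. As the dimension is finite, one nonzero form
$(\lambda_0,-\lambda_1,\dots,-\lambda_m)$ serves for all $k$.

For each $k$, the theorems of Hahn--Banach and Riesz now give a finite
$\R^n$-valued measure $\nu$ on $\T$ such that
$$\int_a^bE_F\cdot\eta^\Delta\Delta t=\int_\T\eta\cdot d\nu
=\int_a^b\nu((t,b])\cdot\eta^\Delta(t)\Delta t,\qquad\eta\in V_k^0.$$
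By Lemma~\ref{lem:DR} with $Z_j=[c_{ik},d_{ik})\cap D_j$, the function
$E_F(t)-\nu((t,b])$ is a.e.\ constant on $[c_{ik},d_{ik})$. Every
$[c,d]\subset(a,b)\setminus S$ lies in such an interval for large $k$.

(ii) Suppose that $\Lambda$ maps $\bigcup_kV_k^0$ onto $\R^{m+1}$, and
choose $k$ and $\eta_i\in V_k^0$ with $\Lambda\eta_i=e_i$. Then
$P(u)-u=o(|u|)$ by Lemma~\ref{lem:rem}, which contradicts
Lemma~\ref{lem:brouwer}. Hence a nonzero vector
$(\lambda_0,-\lambda_1,\dots,-\lambda_m)$ annihilates the range. This
means that $\int_a^bE_F\cdot\eta^\Delta\Delta t=0$ on $\bigcup_kV_k^0$.
Now apply Lemma~\ref{lem:DR} with $Z_j=[s_{i-1},s_i)\cap A_j\cap D_j$.

(iii) It suffices to show that $\Lambda$ does not map $\bigcup_kV_k$ onto
$\R^{m+1}$, for then Lemma~\ref{lem:DR} applies with $Z_j=A_j\cap D_j$.
Suppose that $\eta_i\in V_k$ and $\Lambda\eta_i=e_i$ for $0\le i\le m$.
Put $\alpha=1/(32N\beta)$. Lemma~\ref{lem:cone} remains true when $M$ is
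increased and $\ell$ is decreased, so one pair $(M,\ell)$ serves for all
$s\in S$. Increase $k$ until each margin has measure at most $\ell$ and
the integral of $|f_x[y_*]|$ over it is at most $\alpha$.

On the margins at $a$ and $b$ we have $R_u=0$. Each other margin, at a
point $s\in S$, determines a side of $\T$. Since $\T$ has common scales,
there are $C$ and a sequence of numbers $\varepsilon\to0$ such that each
of these margins contains a point $p$ with
$\varepsilon\le|p-s|\le C\varepsilon$. Put $r=\varepsilon/(M\beta)$, let
$|u|\le r$, and write $\xi=\eta_u(s)$. Then $|\xi|\le\beta r$ and
$M|\xi|\le\varepsilon$.

The point $p$ divides the margin into two parts. The inner part, $[s,p)$
or $[p,s)$, has measure at most $C\varepsilon$. By \eqref{margin} and
(H5), the integral of $|f[y_*+\eta_u]-f[y_*]|$ over it is at most
$CM\beta r\,\omega(\beta r)=o(r)$. If $\xi\neq0$, the outer part lies in
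$H(s;M|\gamma\xi|,\ell)$ for $0<\gamma\le1$. Integrating $f_x$ along the
segment from $0$ to $\xi$ and using Lemma~\ref{lem:cone}, we bound the
integral over the outer part by $\alpha|\xi|\le\alpha\beta r$. This bound
is trivial if $\xi=0$. The term $f_x[y_*]\xi$ in $R_u$ contributes at
most $\alpha\beta r$ on the whole margin.

There are at most $2N$ margins. Adding the estimate of
Lemma~\ref{lem:rem} on $A_k$, we obtain
$$\sup_{|u|\le r}|P(u)-u|\le4N\alpha\beta r+o(r)=\frac r8+o(r)$$
along a sequence $r\to0$. This contradicts Lemma~\ref{lem:brouwer}.
\end{proof}

\begin{remark}
In (iii) one can take $\lambda_0=1$ unless some nontrivial combination of
the $E_{g_j}$ is a.e.\ constant. For $m=1$ this is the requirement of
\cite{FT} that $y_*$ not be an extremal of the constraint. The same holds
in (ii), with ``constant on each $[s_{i-1},s_i)$'' in place of
``constant''.
\end{remark}

\begin{remark}
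Suppose that $|f|+|f_x|\le K(t)$ within a fixed distance of
$(y_*^\sigma(t),y_*^\Delta(t))$, with $K$ integrable. The theorem of de
la Vall\'ee Poussin gives a continuous nondecreasing superlinear $\Phi$
with $\Phi(K)$ integrable. Then $S$ is empty, and (ii) is the usual
multiplier rule, on any time scale. This covers the case where, in
addition to (FT), the derivatives are jointly continuous in $(t,x,v)$
and $y_*\in\Crd$.
\end{remark}

Jumps can also be excluded by a condition along the minimizer alone.

\begin{corollary}\label{cor:cont}
Suppose that $\T$ has no one-sided point. Let $y_*\in\Crd$ be a local
minimizer, assume \textup{(H1)--(H4)}, and let $f_v[y_*]$ be defined and
rd-continuous on $\T^\kappa$. Then $E_F$ is constant on $\T^\kappa$ for
some $(\lambda_0,\dots,\lambda_m)\ne0$.
\end{corollary}

\begin{proof}
Take the multipliers of Theorem~\ref{main}(ii). The function $E_F$ is
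continuous wherever $\sigma(t)=t$, and right-scattered points have
positive measure. So $E_F$ is constant on each $[s_{i-1},s_i)$. A point
of $S$ is not isolated, hence is dense on both sides, and continuity
there shows that the constants agree. If $b\in\T^\kappa$, continuity
gives the same value at $b$.
\end{proof}


\subsection{Sharpness}
\label{sub:sharp}

In this subsection $n=1$. In the counterexamples all boundary values and
constraint levels are zero. Fix a smooth even function $\theta\ge0$,
supported in $\{1/4\le|x|\le4\}$, with $\theta(x)\ge2$ for
$1/2\le|x|\le3$.

\begin{theorem}\label{thm:defect}
Let $\nu$ be a finite signed Borel measure on $(a,b)$, concentrated on
the non-isolated points of $\T$, and put $e(t)=\nu((a,t])$. There is a
function $h(t,x)$, smooth in $x$ for each $t$, such that the problem with
$m=1$ and
$$L=\tfrac12v^2+e(t)v+h(t,x),\qquad g=x$$
has the local minimizer $y_*=0$, satisfies \textup{(H1)--(H3)}, and has
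$$E_F(t)=\lambda_0e(t)+\lambda_1(t-a)$$
for all $\lambda_0,\lambda_1$. If $\nu$ has finite support, then $h[y]$
and $h_x[y]$ are rd-continuous for every $y\in\Crd$, so that
\textup{(H3)} holds with every $\Phi$.
\end{theorem}

\begin{proof}
For each $k\ge1$, divide the support of $|\nu|$ into finitely many Borel
sets $Q$ of diameter less than $4^{-k}$, using singletons if the support
is finite. Let $Q_k(z)$ be the set containing $z$. For each $Q$ pick
$s_Q\in Q$. This point is not isolated, so for every $\varepsilon>0$
there is a continuous $\psi_{k,Q}\ge0$ with integral $1$ that vanishes
outside $U(s_Q,\varepsilon)$. Take $\varepsilon<4^{-k}$ so small that
these sets have total measure at most $2^{-k}$, and that
$|\sigma(t)-s_Q|<4^{-k}$ on $U(s_Q,\varepsilon)$. Put
\begin{equation}\label{h}
w_k=\sum_Q|\nu|(Q)\,\psi_{k,Q},\qquad
h(t,x)=\sum_{k\ge1}w_k(t)\,2^{-k}\theta(2^kx).
\end{equation}
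By the Borel--Cantelli lemma, the set of $t$ at which infinitely many
$w_k$ are nonzero is null. We put $h=0$ for such $t$. There are no such
$t$ if the support is finite. For every $t$, the function $h(t,\cdot)$ is
smooth and vanishes near $0$. This gives (H1), (H2) and the formula for
$E_F$.

For $y\in\Crd$, $z\in Q$ and $\psi_{k,Q}(t)\ne0$, we have
$|\sigma(t)-z|\le2\cdot4^{-k}$, and so
\begin{equation}\label{close}
|2^ky^\sigma(t)-2^ky(z)|\le2^{1-k}\|y\|.
\end{equation}
Choose $k_0$ with $2^{1-k_0}\|y\|\le1/8$. For $k\ge k_0$, the functions
$\psi_{k,Q_k(z)}\theta(2^ky^\sigma)$ and
$\psi_{k,Q_k(z)}\theta'(2^ky^\sigma)$ vanish identically unless
$1/8\le2^k|y(z)|\le5$. For each $z$ this leaves at most six values of
$k\ge k_0$. Hence
\begin{equation}\label{upper}
\begin{split}
\int_a^b|h_x[y]|\Delta t
&\le\int\sum_k\int_a^b\psi_{k,Q_k(z)}|\theta'(2^ky^\sigma)|\Delta t\,
d|\nu|(z)\\
&\le(k_0+6)\,|\nu|(\T)\sup|\theta'|.
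\end{split}
\end{equation}
The function $h[y]$ is integrable as well, since
$\int w_k\Delta t=|\nu|(\T)$. So (H3) holds with $\Phi=0$. If the support
is finite, the same observation shows that $h[y]$ and $h_x[y]$ are finite
sums of rd-continuous functions. In particular they are bounded.

Now let $y$ be a variation with $\|y\|\le1/2$ and $\sup|y|<1$. If
$y(z)\ne0$, there is $k\ge1$ with $1\le2^k|y(z)|<2$. By \eqref{close},
$2^{-k}\theta(2^ky^\sigma)\ge2^{1-k}>|y(z)|$ wherever
$\psi_{k,Q_k(z)}\ne0$. Therefore
\begin{equation}\label{lower}
\int_a^bh[y]\Delta t\ge\int|y|\,d|\nu|.
\end{equation}
Fubini's theorem gives $\int_a^be\,y^\Delta\Delta t=-\int y\,d\nu$, and
so $J(y)\ge0=J(0)$.
\end{proof}

Taking for $\nu$ a unit mass inside a real interval, we see that (H5)
cannot be omitted from Theorem~\ref{main}(iii). A unit mass also decides
where (FT) suffices.

\begin{corollary}\label{cor:FT}
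For $n=m=1$, the following are equivalent.
\begin{itemize}
\item[(a)] Under \textup{(FT)}, every local minimizer $y_*\in\Crd$ with
$E_g$ nonconstant on $\T^\kappa$ satisfies $(F_v[y_*])^\Delta=F_x[y_*]$
on $\T^{\kappa^2}$, where $F=L-\lambda g$ for some $\lambda\in\R$.
\item[(b)] $\T$ has no one-sided point.
\end{itemize}
\end{corollary}

\begin{proof}
Condition (FT) implies (H1)--(H4). Only measurability in $t$ needs
comment. Using affine curves, we see that $f(t,c+v\sigma(t),v)$ is
measurable in $t$ and continuous in $c$, so we may substitute
$c=x-v\sigma(t)$. The same applies to $f_x$. Under (b),
Corollary~\ref{cor:cont} makes $E_F$ constant, and $\lambda_0\ne0$
because $E_g$ is not constant. Dividing by $\lambda_0$ and
differentiating gives (a).

If $s$ is one-sided, apply Theorem~\ref{thm:defect} to the unit mass at
$s$. The function $e=1_{[s,b]}$ is rd-continuous, since $s$ is not dense
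on both sides. Thus (FT) holds, and $E_g(t)=a-t$ is not constant. The
equation in (a) reads $e^\Delta=-\lambda$ and would make $e$ affine on
$\T^\kappa$. This is impossible, because $e$ takes exactly two values on
that infinite set.
\end{proof}

Next we show that the condition on $\T$ in Theorem~\ref{main}(iii) is
exact.

\begin{theorem}\label{thm:cs}
Suppose that $\T$ does not have common scales. Then, for some $m\ge0$,
there is a problem with a local minimizer satisfying
\textup{(H1)--(H5)} for which $E_F$ is a.e.\ constant only when all
multipliers vanish.
\end{theorem}

\begin{proof}
There is a finite family of sides with the following property. For each
$C>1$ there is $\varepsilon_C>0$ such that, for every
$\varepsilon<\varepsilon_C$, one of the real intervals
$s+\iota[\varepsilon,C\varepsilon]$ misses $\T$. Let $z_0<\dots<z_m$ be
the points $s$ occurring in the family.

For $k\ge k_0$, with $k_0$ large, let $K_k$ be the largest integer $K$
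with $2\le K\le k$ and $2^{-k}\le\varepsilon_{K^2}$. Then
$K_k\to\infty$. For some side $(z_{i(k)},\iota_k)$ of the family, the
real interval $z_{i(k)}+\iota_k[2^{-k}/K_k,2^{-k}K_k]$ misses $\T$. It
lies between a right-scattered point $t_k$ and $\sigma(t_k)$. Let $p_k$
be the one of these two points that is nearer to $z_{i(k)}$. Then
\begin{equation}\label{gap}
\mu(t_k)\ge2^{-k-1}K_k,\qquad0<|p_k-z_{i(k)}|<2^{-k}/K_k.
\end{equation}
The distance is positive because $z_{i(k)}$ is dense on that side. It
follows that each point equals $t_k$ for only finitely many $k$. Define
$$h(t,x,v)=\sum_{k:\,t_k=t}\frac{2^{-k}}{\mu(t)}\,
\theta\big(2^k(x-(\sigma(t)-p_k)v)\big),$$
an empty sum being zero. Each $h(t,\cdot,\cdot)$ is smooth and vanishes
near the origin. Since
$y(p_k)=y^\sigma(t_k)-(\sigma(t_k)-p_k)y^\Delta(t_k)$, we have
$$\int_a^bh[y]\Delta t=\sum_{k\ge k_0}2^{-k}\theta(2^ky(p_k)).$$

Consider the problem with
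$$L=h+1_{[z_0,b]}(t)\,v,\qquad g_j=1_{[z_0,z_j)}(t)\,v\quad(1\le j\le m),$$
and let $y_*=0$. Hypotheses (H1) and (H2) are clear. For $y\in\Crd$,
\eqref{gap} gives
$$2^k|y(p_k)-y(z_{i(k)})|\le\|y\|/K_k.$$
So $2^ky(p_k)$ lies outside the support of $\theta$ for all large $k$,
and $h[y]$ and $h_x[y]$ vanish except at finitely many points. This gives
(H3) with any $\Phi$, hence (H4). By \eqref{gap},
$h(t,\cdot,\cdot)\le4K_k^{-1}\sup\theta$, where $k$ is the least index
with $t_k=t$. Thus $\sup h(t,\cdot,\cdot)$ exceeds a given positive
number for only finitely many $t$, which gives (H5).

A variation $y$ satisfying the constraints takes one value $\xi$ at all
the $z_j$, and $J(y)=\int_a^bh[y]\Delta t-\xi$. If $\xi=0$, then
$J(y)\ge0$. If $\|y\|\le1$ and $0<|\xi|<2^{1-k_0}$, choose $k\ge k_0$
with $1\le2^k|\xi|<2$. Then $1/2\le2^k|y(p_k)|\le3$, and
$J(y)\ge2^{1-k}-\xi>0$. So $0$ is a local minimizer. Finally,
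$$E_F=\lambda_01_{[z_0,b]}-\sum_{j=1}^m\lambda_j1_{[z_0,z_j)}.$$
The intervals $[a,z_0),[z_0,z_1),\dots,[z_m,b)$ have positive measure, so
$E_F$ is a.e.\ constant only if all $\lambda_j$ vanish.
\end{proof}

\begin{example}\label{ex}
Let $\T$ be the real interval $[0,1]$, and put $N_k=4^k((k-1)!)^2$.
Divide $[0,1)$ into $N_k$ equal \emph{cells of level} $k$. Let $X_k$
consist of the initial segments of relative length $k^{-2}$ of these
cells. Since $N_{k+1}=4k^2N_k$, the set $X_k$ is a union of cells of
every higher level. For $p=1,2$ put
$$h_p(t,x)=\sum_{k\ge1}k^p\,1_{X_k}(t)\,2^{-k}\theta(2^kx),$$
with $h_p=0$ on the null set of $t$ that lie in infinitely many $X_k$.
The series converges uniformly, so $h_p$ is uniformly continuous in $x$,
uniformly in $t$.

The function $h_2$ has the form \eqref{h} for Lebesgue measure, with the
cells as the sets $Q$ and $\psi_{k,Q}=k^2N_k1_{X_k\cap Q}$. The estimates
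\eqref{close}--\eqref{lower} did not use the continuity of $\psi_{k,Q}$,
so they remain valid. Hence $0$ is a local minimizer for
$L=\frac12v^2+\frac12t^2v+h_2$ and $g=x$, and (H1)--(H3) and (H5) hold.
But $E_F=\frac12\lambda_0t^2+\lambda_1t$ is constant on no subinterval
unless $\lambda_0=\lambda_1=0$. So (H4) cannot be omitted from parts (ii)
and (iii) of Theorem~\ref{main}.

For $h_1$, at most five terms are nonzero at each $x$, whence
$$|(h_1)_x(t,x)|^2\le5\sum_kk^21_{X_k}(t)\,\theta'(2^kx)^2.$$
The argument for \eqref{upper} shows that the right-hand side is
integrable along every $C^1$ curve. Thus Theorem~\ref{main}(iii), with
$\Phi(r)=r^2$, applies to every $C^1$ local minimizer for $L=L_0+h_1$,
whenever $L_0$ and the $g_j$ are of class $C^1$.

However, for no $\varepsilon>0$ is there a bound
$h_1(t,x)-h_1(t,0)\le K(t)|x|$, $|x|\le\varepsilon$, with $K$ integrable
on some subinterval. Indeed, the choice $x=2^{-k}$ forces $K\ge2k$ a.e.\
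on $X_k$ for large $k$. The sets $X_k\setminus\bigcup_{j>k}X_j$ are
disjoint. In a fixed cell, for large $k$, they have relative measure at
least $k^{-2}(1-\sum_{j>k}j^{-2})\ge k^{-2}/2$. Since $\sum1/k$ diverges,
$K$ is not integrable on that cell.
\end{example}


\subsection{Nonlinear Sturm--Liouville eigenvalue problems}
\label{sub:SL}

Consider the minimization of
\begin{equation}\label{SL}
\int_a^b\big((y^\Delta)^2-2W(t,y^\sigma)\big)\Delta t
\quad\text{subject to}\quad
y(a)=y(b)=0,\quad\int_a^b(y^\sigma)^2\Delta t=1,
\end{equation}
for scalar $y$. The linear eigenvalue problem treated in \cite{FT}
corresponds to $W=\frac12q(t)x^2$ with $q$ continuous.

\begin{theorem}
Let $W$ and $W_x$ be measurable in $t$ and continuous in $x$. Suppose
that, for each $y\in\Crd$, the function $W(t,y^\sigma)$ is integrable and
$W_x(t,y^\sigma)$ lies in $L^p$ for some $p=p(y)>1$. If $y_*\in\Crd$ is a
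local minimizer of \eqref{SL}, then there is $\lambda\in\R$ such that
$$y_*^\Delta(t)+\int_a^t\big(W_x(\tau,y_*^\sigma(\tau))
+\lambda y_*^\sigma(\tau)\big)\Delta\tau$$
agrees a.e.\ with a step function having finitely many jumps. One can
choose $\lambda$ so that this function is constant if $\T$ has no
one-sided point, or if $\T$ has common scales and $W$ is continuous.
\end{theorem}

\begin{proof}
Hypotheses (H1)--(H4) hold with $\Phi(r)=r\log(1+r)$. By
Theorem~\ref{main} and Corollary~\ref{cor:cont}, we only have to exclude
$\lambda_0=0$. In that case the continuous function
$\int_a^ty_*^\sigma\Delta\tau$ would be constant on each
$[s_{i-1},s_i)$. Then $y_*^\sigma(t)=0$ whenever $t$ and $\sigma(t)$ lie
in the same such interval. Every other $t\in[a,b)$ satisfies
$t<\sigma(t)=s_i$ for some $i$. If $s_i=b$, then $y_*(s_i)=0$. Otherwise
$s_i$ is left-scattered and not isolated, hence right-dense, and
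$y_*(s_i)=y_*^\sigma(s_i)=0$ by the previous case. Thus $y_*^\sigma=0$ on
$[a,b)$, which contradicts the constraint.
\end{proof}


\end{document}
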